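\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\de}{\mathfrak{d}}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sk}{\mathsf{k}}
\DeclareMathOperator{\vech}{vech}

\title[Hybrid estimation under noise of unknown law]{Hybrid estimation for noisy ergodic diffusion processes: the minimax rate and the price of an unknown noise law}
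\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d$-dimensional ergodic diffusion process is sampled $n$ times with step $h$ and blurred by symmetric noise of unknown law. The hybrid method of Kaino, Nakakita and Uchida estimates the diffusion parameter at the rate $(nh^{1/2})^{1/2}$ at best. Under weaker assumptions we construct hybrid multi-step estimators which are never slower, and which are jointly asymptotically normal with convergence of moments. For bounded noise of unknown Hellinger order $\kappa\in(0,2)$ the rate becomes $K_n^{1/2}$, where
\[
K_n=\min\bigl\{nh^{\kappa/(2+\kappa)},\ nh^{1/2}\,n^{(2-\kappa)/(2d+2\kappa)}\bigr\},
\]
and we prove that this rate is minimax. The first term gives the optimal rate for a known noise law. The second is the price of learning the law: it plays no role for $d\le2$, and can be polynomially smaller than the first for $d\ge3$.
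\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic diffusion process solving
\[
\dd X_t=b(X_t,\beta)\dd t+a(X_t,\alpha)\dd w_t,\qquad X_0=x_0.
\]
Here $w$ is a multidimensional Wiener process independent of $x_0$, the functions $a,b$ are known, and $\theta=(\alpha,\beta)$ lies in a product $\Theta_1\times\Theta_2$ of bounded open convex sets. The true value is $\theta^\star=(\as,\bs)$. The data are
\[
Y_i=X_{ih}+\xi_i,\qquad i=0,\dots,n,
\]
where $h=h_n\to0$ and $T_n:=nh\to\infty$. The $\xi_i$ are i.i.d.\ and independent of $(x_0,w)$, with unknown law $F$ and variance $\Lambda$.

Favetto \cite{F14,F16} and Nakakita and Uchida \cite{NU1,NU2} estimate $\theta$ by quasi likelihood functions of local means. Kaino, Nakakita and Uchida \cite{KNU} combine these functions with the hybrid scheme of \cite{KU}, in which Newton steps start from Bayes type estimators. Their main result, \cite[Theorem 2]{KNU}, gives joint asymptotic normality and convergence of moments for estimators of $\Lambda$, $\alpha$ and $\beta$. With the best tuning the rates are $\sqrt n$, $(nh^{1/2})^{1/2}$ and $\sqrt{T_n}$, and the sampling condition is $nh^{3/2}\to0$.

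On a fixed time interval the second rate corresponds to $n^{1/4}$, which is optimal for Gaussian noise \cite{GJ,Og}. Other laws may allow more. For a scalar process and one-sided noise whose density jumps at the boundary, Bibinger, Jirak and Rei\ss\ \cite{BJR} show that the optimal rate is $n^{1/3}$ and attain it with local minima. See \cite{BHR,BGJ} for later work on one-sided noise.

We improve \cite[Theorem 2]{KNU} as follows. Theorem \ref{T1} gives joint asymptotic normality and convergence of moments when local means are replaced by location statistics chosen from the data. It covers every symmetric noise law with finite moments, including laws with dependent components. Theorem \ref{T2} shows that for noise of order $\kappa<2$, uniform noise for example, the rate for $\alpha$ improves by a power of $n$ and the sampling condition is relaxed. Theorem \ref{T3} shows that the new rate is minimax, with no logarithmic gap. In particular, the rate for a known noise law can be attained without that knowledge if and only if $nh^{(d+\kappa)/(2+\kappa)}$ is bounded away from zero. This is automatic for $d\le2$, but for $d\ge3$ it requires a long observation period. We know of no earlier result on this transition.

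Several ingredients are borrowed. The order of a location family is as in Ibragimov and Has'minskii \cite{IH}. Comparing two lags to remove noise goes back to Zhou \cite{Zh}, and our contrast is of the $L^2$ type in \cite{BHHJ}. Time reversal of adjacent blocks, and revealing a skeleton of the path in a lower bound, are used in \cite{BJR}. Lemma \ref{L8} follows the testing method of Le Cam and Birg\'e \cite{LC}. The lower bounds use Gobet's representation of the score \cite{Go}, a prior of Assouad type, and a feedback coupling in the manner of Hairer and Mattingly \cite{HM}.

Section 2 fixes the notation and assumptions. Section 3 defines the estimators and states the theorems. Section 4 gives an example, Section 5 concludes, and Section 6 contains the proofs.

\section{Notation and Assumption}

\begin{itemize}
\item $M^{\otimes2}=MM^T$, $M[u,v]=v^TMu$ and $M[u^{\otimes 2}]=M[u,u]$. The Frobenius norm is $\|M\|$, and $\|\cdot\|_q$ is the $L^q$-norm.
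\item $A(x,\alpha)=a(x,\alpha)^{\otimes2}$. An omitted parameter is the true one.
\item $c,C$ are positive constants and $\Pi(x)$ is a bound of the form $C(1+|x|)^C$. They may change from line to line.
\item ``W.o.p.'' means with probability $1-O(n^{-L})$ for every $L$. We put $\ell_n=\exp\sqrt{\log n}$.
\item $\phi(\cdot;A)$ is the density of $\mathrm N(0,A)$.
\item $H^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$, and $F_u$ is the law of $\xi_0+u$. Recall that $H^2$ is convex and subadditive over products, and that $H$ bounds the total variation distance.
\end{itemize}

We assume the following.
\begin{itemize}
\item[{[A1]}] (i) $\inf_{x,\alpha}\det A(x,\alpha)>0$. (ii) $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$. (iii) $\sup_t\E|X_t|^q<\infty$ for all $q$. (iv) There is a probability measure $\nu$ with all moments finite such that, for continuous $f$ of polynomial growth and all $\epsilon,L>0$,
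\[
P\Bigl(\Bigl|\frac1T\int_0^Tf(X_t)\dd t-\nu(f)\Bigr|>\epsilon\Bigr)=O(T^{-L}).
\]
\item[{[A2]}] For $i\le4$ and $j\le2$, $\partial_x^j\partial_\alpha^ia$ and $\partial_x^j\partial_\beta^ib$ are continuous and bounded by $\Pi(x)$.
\item[{[A3]}] $\nu(\|A(\cdot,\alpha)-A\|^2)\ge c|\alpha-\as|^2$ and $\nu(|b(\cdot,\beta)-b|^2)\ge c|\beta-\bs|^2$ for all $\alpha,\beta$.
\item[{[A4]}] $\xi_0$ and $-\xi_0$ have the same law, and all moments of $\xi_0$ are finite.
\item[{[A5]}] $n^{-\gamma}\le h\le n^{-\gamma'}$ for large $n$, where $0<\gamma'\le\gamma<1$.
\end{itemize}

\begin{remark}
These conditions follow from those of \cite{KNU}. In particular, It\^o's formula and Burkholder's inequality turn the Poisson equation assumed there into [A1](iv).
\end{remark}

For $0<\kappa<2$, the class $\cN_\kappa(C_0)$ of noise laws of \emph{order} $\kappa$ consists of the symmetric laws on $\{|y|\le C_0\}$ such that
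\[
C_0^{-1}(|u|\wedge1)^\kappa\le H^2(F,F_u)\le C_0|u|^\kappa\qquad(u\in\R^d).
\]
Such laws have densities, since translation is continuous in total variation.

\section{Multi-step estimator and minimax rate}

\subsection{Setting of the initial and multi-step estimators}

A \emph{dictionary} is a family of finite sets $\mathcal D_m$, $1\le m\le h^{-1/2}$, of measurable maps $S:(\R^d)^m\to\R^d$ such that
\begin{equation}\label{dict}
S(y_1+z,\dots,y_m+z)=S(y_1,\dots,y_m)+z,\qquad |\mathcal D_m|\le\exp(10^{-5}n/m).
\end{equation}
No smoothness is required. A \emph{design} is a triple $\de=(m,r,S)$ with $r\in\{1,\frac12,\frac14,\dots\}$ and $r\ge\sqrt{mh}$; here $r$ is the nominal accuracy of $S$. Let $N$ be the least odd integer with $N\ge r/\sqrt{mh}$, and put
\[
p=4Nm,\qquad\Delta=ph,\qquad t_j=3j\Delta,\qquad\text{so that}\quad\Delta\asymp r\sqrt{mh}\asymp r^2/N.
\]
The \emph{candidates} are the designs with $S\in\mathcal D_m$ and $\Delta\le\sqrt h/\ell_n$. The \emph{default} design is $(1,1,\mathrm{id})$, for which $\Delta\asymp\sqrt h$. No other designs are used.

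\subsubsection*{Local statistics}
A \emph{run} is a list of $m$ consecutive indices, in increasing or decreasing order. If $y_1,\dots,y_m$ are its observations, its \emph{value} is
\[
\mathsf s\,S\bigl(\mathsf s(y_1+\zeta_1),\dots,\mathsf s(y_m+\zeta_m)\bigr),\qquad
\zeta_i=r\sg_0+\sqrt\Delta\sum_{l=1}^{m-1}\sigma_le_l(i)\sg_l,
\]
where $e_l(i)=\sqrt2\cos(\pi l(i-\frac12)/m)$ and $\sigma_l^{-2}=l\log^2(l+1)$. The uniform random sign $\mathsf s$ and the vectors $\sg_l\sim\mathrm N(0,I_d)$ are simulated independently, afresh for each run. This randomisation will control the bias for every $S$.

Split the list $(i\pm1,\dots,i\pm Nm)$ into $N$ successive runs, and let $Z^\pm(i)$ be the coordinatewise median of their values. \emph{Cell} $j$ is the set of indices in $(3jp,3(j+1)p]$. With $i_j=(3j+1)p$ put
\[
D_j=(D_{j,1},D_{j,2})=\Delta^{-1/2}\bigl(Z^+(i_j)-Z^-(i_j),\ Z^+(i_j+p)-Z^-(i_j)\bigr).
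\]
The three lists used here are the \emph{windows} of the cell.

We also need a proxy $\hat X_j$ for $X_{t_j}$, computed from the preceding $R$ cells, and a weight $\omega_j$. For the default design, $R=1$, $\omega_j=1$, and $\hat X_j$ is the mean of the observations in cell $j-1$. For a candidate, let $L_n=\lceil\log n\rceil$ and $R=2L_n^4+1$, and let $\hat X_j$ be the coordinatewise median of $Z^+(i_{j-R}),\dots,Z^+(i_{j-1})$. Put $\omega_j=1$ if in every coordinate the order statistics of ranks $L_n^4+1\pm L_n^3$ differ by at most $R\sqrt\Delta$, and $\omega_j=0$ otherwise.

\subsubsection*{Choice of the design}
For each $0\le j<\lfloor n/(6m)\rfloor$, take the two runs $(i\pm1,\dots,i\pm m)$ with $i=3jm+m+1$. A candidate is \emph{accepted} if the two values are within $12\sqrt d\,r$ of each other for at least $85\%$ of these $j$. We select an accepted candidate with smallest $\Delta$, ties being broken in a fixed order. If none is accepted we select the default design. This step uses only the first half of the data.

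For the selected design let $\mathcal C$ be the set of $j$ with $\lceil n/(6p)\rceil+R\le j<\lfloor n/(3p)\rfloor$, and put $\hat k_n=|\mathcal C|\sim T_n/(6\Delta)$.

\subsubsection*{Estimators}
Let $p_0=\lceil h^{-1/2}\rceil$, $\Delta_0=p_0h$, $k_0=\lfloor n/p_0\rfloor$ and $\bar Y_j=p_0^{-1}\sum_{i=1}^{p_0}Y_{jp_0+i}$. Define
\begin{align*}
\psi(x,\alpha,D)&=2\phi(D_2;A(x,\alpha))-\phi(D_1;2A(x,\alpha)),\\
\HH_{1,n}(\alpha)&=\frac1{\hat k_n}\sum_{j\in\mathcal C}\omega_j\psi(\hat X_j,\alpha,D_j),\\
\HH_{2,n}(\beta|\alpha)&=-\frac1{2k_0\Delta_0^2}\sum_{j=1}^{k_0-2}A(\bar Y_{j-1},\alpha)^{-1}\bigl[(\bar Y_{j+1}-\bar Y_j-\Delta_0b(\bar Y_{j-1},\beta))^{\otimes2}\bigr],\\
\hat\Lambda_n&=\frac1{2n}\sum_{i=1}^n(Y_i-Y_{i-1})^{\otimes2}.
\end{align*}
The last two are those of \cite{KNU}, up to normalisation.

Fix $\eta\in(\gamma,1)$, and put $\underline n=\lfloor n^\eta\rfloor$ and $\underline T_n=\underline nh$. Let $\underline\HH_{1,n}$ be the average of $\psi(\hat X_j,\alpha,D_j)$ over $1\le j<\lfloor\underline n/(3p)\rfloor$ for the default design. Let $\underline\HH_{2,n}$ be $\HH_{2,n}$ with $\underline n$ in place of $n$. For priors $\pi_1,\pi_2$ bounded above and away from zero, the initial Bayes type estimators are
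\[
\tilde\alpha_n=\frac{\int\alpha\,e^{\underline T_n\underline\HH_{1,n}(\alpha)}\pi_1(\alpha)\dd\alpha}{\int e^{\underline T_n\underline\HH_{1,n}(\alpha)}\pi_1(\alpha)\dd\alpha},\qquad
\tilde\beta_n=\frac{\int\beta\,e^{\underline T_n\underline\HH_{2,n}(\beta|\tilde\alpha_n)}\pi_2(\beta)\dd\beta}{\int e^{\underline T_n\underline\HH_{2,n}(\beta|\tilde\alpha_n)}\pi_2(\beta)\dd\beta}.
\]
The hybrid estimator $\hat\alpha_n$ is the result of $\lceil\log_2\log_2n\rceil$ Newton steps for $\HH_{1,n}$ from $\tilde\alpha_n$. The same number of steps for $\HH_{2,n}(\cdot|\hat\alpha_n)$ from $\tilde\beta_n$ gives $\hat\beta_n$. A step that is undefined or leaves the parameter space is skipped. Finally, $\hat\Sigma_n=\hat{\mathcal J}^{-1}\hat{\mathcal I}\hat{\mathcal J}^{-1}$ whenever this is defined, where
\[
\hat{\mathcal J}=-\partial_\alpha^2\HH_{1,n}(\hat\alpha_n),\qquad
\hat{\mathcal I}=\frac1{\hat k_n}\sum_{j\in\mathcal C}\omega_j\,\partial_\alpha\psi(\hat X_j,\hat\alpha_n,D_j)^{\otimes2}.
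\]

\subsection{Asymptotic normality and convergence of moments}

The \emph{frozen model} at $x$, started at time $s$, has $X_t$ replaced by $X_t^0=x+a(x)(w_t-w_s)$. We write $P_x^0$ and $\E_x^0$ for it. Let $\varpi_\de(x)$ be the $P^0_x$-probability that the two values in the acceptance rule are within $12\sqrt d\,r$ of each other. Let $\Delta_n^\circ$ be the smallest $\Delta$ among candidates with $\nu(\varpi_\de)\ge0.9$, and $\Delta_n^\circ=\infty$ if there is none. Put
\[
\mu_i=\vech\bigl(\xi_i^{\otimes2}-\Lambda-\tfrac12(\xi_i\xi_{i-1}^T+\xi_{i-1}\xi_i^T)\bigr),\quad W=\mathrm{Var}(\mu_1),\quad\Gamma=\nu\bigl((\partial_\beta b)^TA^{-1}\partial_\beta b\bigr).
\]

\begin{theorem}\label{T1}
Assume \textup{[A1]--[A5]}, take any dictionary, and suppose that
\begin{equation}\label{bal}
T_n\min\{\ell_n\Delta_n^\circ,\sqrt h\}\to0.
\end{equation}
Then $\hat k_n\ge cT_n/\min\{\Delta_n^\circ,\sqrt h\}\ge c\,nh^{1/2}$ w.o.p. There are random matrices $\Sigma_n$, with $cI\le\Sigma_n\le CI$ and $\hat\Sigma_n-\Sigma_n\to^P0$, such that
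\[
\mathsf U_n:=\Bigl(\sqrt n\vech(\hat\Lambda_n-\Lambda),\ \hat k_n^{1/2}\Sigma_n^{-1/2}(\hat\alpha_n-\as),\ \sqrt{T_n}(\hat\beta_n-\bs)\Bigr)
\]
converges in law to $\mathsf U\sim\mathrm N(0,\mathrm{diag}\{W,I,\Gamma^{-1}\})$. Furthermore $\E f(\mathsf U_n)\to\E f(\mathsf U)$ whenever $f$ is continuous with polynomial growth.
\end{theorem}

Condition \eqref{bal} holds if $nh^{3/2}\to0$. The limits for $\Lambda$ and $\beta$ are those of \cite{KNU}.

\subsection{The minimax rate}

For a bounded, compactly supported density $g$ and $\rho>0$, let $S_{g,\rho}(y)$ be the lexicographically smallest maximiser of
\[
z\mapsto\int_{z+[-\rho,\rho]^d}\prod_{i=1}^mg(y_i-t)\,\dd t.
\]
If this function vanishes identically, put $S_{g,\rho}(y)=y_1$.

Let $\mathcal G_d(\rho,M)$ be the set of densities proportional to $\sum_{z\in\Z^d}\sk_z^2\mathbf 1_{\rho(z+[0,1)^d)}$, where the integers $\sk_z\ge0$ vanish unless $(2|z|_\infty+2)^d\le M$, and $\sum_z|\sk_{z+(1,0,\dots,0)}-\sk_z|\le M$. These differences determine $\sk$ and live on at most $M$ fixed sites. Hence $|\mathcal G_d(\rho,M)|\le2^M\binom{2M}M\le8^M$.

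In the \emph{universal dictionary}, $\mathcal D_m$ consists of the following maps $S_{g,\rho}$, with $M=\lfloor10^{-6}n/(dm)\rfloor$ and $\rho\in[1/n,1]$ a power of two:
\begin{itemize}
\item those with $g\in\mathcal G_d(\rho,M)$;
\item those with $g(y)=|\det B|\prod_{l=1}^dg_l((By)^{(l)})$, where $g_l\in\mathcal G_1(\rho,M)$ and $B$ is invertible with entries in $n^{-3}\Z\cap[-n,n]$.
\end{itemize}
It satisfies \eqref{dict} for large $n$, because $n/m\ge\sqrt n$. It does not depend on $F$, $\kappa$ or $C_0$. Put
\[
K_n^\circ=nh^{\kappa/(2+\kappa)},\qquad K_n'=nh^{1/2}n^{(2-\kappa)/(2d+2\kappa)},\qquad K_n=\min\{K_n^\circ,K_n'\}.
\]

\begin{theorem}\label{T2}
Assume \textup{[A1]--[A3]} and \textup{[A5]}, and let $0<\kappa<2$.
\begin{enumerate}
\item[(a)] Use the universal dictionary and suppose that $\ell_nT_n^2/K_n\to0$. Then for every $F\in\cN_\kappa(C_0)$ the conclusions of Theorem \ref{T1} hold with $\hat k_n\ge cK_n$ w.o.p. For every $q>0$,
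\[
\limsup_{n\to\infty}\sup_{F\in\cN_\kappa(C_0)}\E\bigl|K_n^{1/2}(\hat\alpha_n-\as)\bigr|^q<\infty.
\]
\item[(b)] Statement \textup{(a)} holds with $K_n^\circ$ in place of $K_n$ on the subclass where $\xi_0=G\varepsilon$, the components of $\varepsilon$ are independent, and $\|G\|,\|G^{-1}\|\le C_0$. It also holds with $K_n^\circ$ on the whole class if the dictionary is allowed to depend on $F$.
\end{enumerate}
\end{theorem}

Since $K_n\ge n^c\cdot nh^{1/2}$ for some $c>0$, the rate is polynomially faster than that of \cite{KNU}, and the sampling condition is weaker than $nh^{3/2}\to0$.

For the lower bounds, $\beta=\bs$ and the law of $x_0$ are fixed. We write $P_{\alpha,F}$ for the law of the data.

\begin{theorem}\label{T3}
Assume \textup{[A1](i), (ii), [A2], [A5]}, and \textup{[A1](iii)} uniformly for $\alpha$ near $\as$. There is $c>0$ such that the following hold for large $n$ and every, possibly randomised, estimator $\check\alpha_n$.
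\begin{enumerate}
\item[(a)] If $0<\kappa\le2$ and $H^2(F,F_u)\le C_0|u|^\kappa$ for all $u$, then
\[
\sup_{|\alpha-\as|\le2c/\sqrt{K_n^\circ}}P_{\alpha,F}\bigl(\sqrt{K_n^\circ}\,|\check\alpha_n-\alpha|\ge c\bigr)\ge\tfrac13.
\]
\item[(b)] If $0<\kappa<2$ and $C_0$ is large enough in terms of $d$ and $\kappa$, then
\[
\sup_{F\in\cN_\kappa(C_0)}\ \sup_{|\alpha-\as|\le2c/\sqrt{K_n}}P_{\alpha,F}\bigl(\sqrt{K_n}\,|\check\alpha_n-\alpha|\ge c\bigr)\ge\tfrac13.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{unif}
The moment bounds and the w.o.p.\ statements in our proofs depend on $(\theta^\star,F)$ only through the constants in the assumptions and the distance of $\theta^\star$ from the boundary. So if [A1] and [A3] hold uniformly near $\as$, then $K_n^{1/2}$ is the local minimax rate under the sampling condition of Theorem \ref{T2}. Note that $K_n\asymp K_n^\circ$ if and only if $\liminf nh^{(d+\kappa)/(2+\kappa)}>0$.
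\end{remark}

\section{Example}

The uniform law on a symmetric convex body $E$ has order $1$, because $H^2(F,F_u)=|E\triangle(E+u)|/|E|$. Take $\kappa=1$, $h=n^{-\gamma}$ and $d=3$, the dimension of the example in \cite{KNU}. That paper needs $\gamma>2/3$ and gives the squared rate $n^{1-\gamma/2}$. Theorem \ref{T2} needs only $\gamma>3/5$ and gives
\[
K_n=n^{1-\gamma/3}\quad(\gamma\le3/4),\qquad K_n=n^{9/8-\gamma/2}\quad(\gamma\ge3/4).
\]
The table lists the exponent of $n$ in the squared rate.
\begin{center}
\begin{tabular}{c|ccc}\hline
$\gamma$&\cite{KNU}&unknown law&known law, or independent components\\\hline
$0.65$&not covered&$0.783$&$0.783$\\
$0.70$&$0.650$&$0.767$&$0.767$\\
$0.90$&$0.550$&$0.675$&$0.700$\\\hline
\end{tabular}
\end{center}

Small dictionaries can suffice. Let the noise be uniform on a box with unknown sides parallel to the axes. The coordinatewise midrange of $m$ noise variables is $O_P(1/m)$, so by the first step in the proof of Lemma \ref{L8} it satisfies the conclusion of that lemma. The dictionary containing only the midrange therefore gives $\hat k_n\ge c\,nh^{1/3}$ w.o.p.\ in every dimension.

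\section{Concluding remarks}

The hybrid method keeps its joint asymptotic normality and convergence of moments when the local statistics are learnt from the data. It then attains the minimax rate over $\cN_\kappa(C_0)$. In dimension three or more this rate depends on the cost of learning the noise law as well as on its order.

Some limitations remain. The estimators are randomised. The universal dictionary is exponentially large, so it shows what is attainable but does not give a fast algorithm. Symmetry and a sampling condition are still assumed. We prove optimality of the rate for $\alpha$, not of its asymptotic variance, and we report no simulations.

\section{Proof}

\subsection{Some lemmas with respect to local statistics}

In this subsection and the next we assume [A1]--[A5], and $n$ is large. Constants never depend on the design. Put $\delta=R^2\sqrt\Delta$, so that $\delta\le Ch^{1/4}$.

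For a multiple $s$ of $h$, let $\cH_s$ be generated by $x_0$, by $w$ and the noise up to time $s$, and by the simulated variables of all runs completed by time $s$. We write $\E_j$ and $P_j$ for conditioning on $\cH_{t_j}$.

Let $\cP(C)$ be the class of functions with $|f(x)|\le C(1+|x|)^C$ and $|f(x)-f(x')|\le C(1+|x|+|x'|)^C|x-x'|$. A \emph{grid average} of $f$ is the mean of $f(X_{js})$ over $j_0\le j<j_1$, where $s\le36\sqrt h$ is a multiple of $h$, $j_0\le2j_1/3$ and $\underline T_n/2\le j_1s\le T_n$.

\begin{lemma}\label{L1}
For all $C,\epsilon>0$, w.o.p.\ all grid averages of all $f\in\cP(C)$ are within $\epsilon$ of $\nu(f)$. The largest grid average of $\Pi$ is bounded in every $L^q$.
\end{lemma}

\begin{proof}
The class $\cP(C)$ is totally bounded for the norm $\sup_x|f(x)|(1+|x|)^{-C-1}$. So it is enough to treat finitely many functions, the weight $(1+|x|)^{C+1}$ among them. For one function, a grid average differs from the corresponding time average by $O(h^{1/4})$ in every $L^q$. Apply [A1](iii), (iv) to the integrals over $[0,j_0s]$ and $[0,j_1s]$, and take a union over the $O(n^3)$ grids. Finally, the largest grid average of $\Pi$ is bounded w.o.p., and it never exceeds $\sum_{i\le n}\Pi(X_{ih})$.
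\end{proof}

\begin{lemma}\label{L2}
Take at most $3NR$ disjoint runs with times in $(s,s+3R\Delta]$. Work conditionally on $\cH_s$ and put $x=X_s$. Let $V$ be the vector of their values minus $x$, and $V^0$ its version in the frozen model. Let $\Phi(v)$ be measurable, possibly depending also on $x$, $w$ and the noise, with $\sup_v|\Phi(v)|\le\bar\Phi$.
\begin{enumerate}
\item[(a)] $|\E[\Phi(V)-\Phi(V^0)]|\le\Pi(x)\,\delta\,\|\bar\Phi\|_2$.
\item[(b)] For every $L$ and all measurable $B$, $P(V\in B)\le2P(V^0\in B)^{1/2}+\Pi(x)n^{-L}$.
\item[(c)] If $\Phi$ depends only on $(x,v)$ and is even in $v$, then $|\E[\Phi(V)-\Phi(V^0)]|\le\Pi(x)\,\delta^2\sup_v|\Phi|$.
\item[(d)] For at most $3N$ runs in $(s,s+3\Delta]$, the Kullback--Leibler divergence between the laws of $V^0$ under $P_x^0$ and $P_{x'}^0$ is at most $C\|A(x)-A(x')\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $e_0=1$, the $e_l$ are an orthonormal basis for $\langle y,e\rangle=m^{-1}\sum_iy_ie(i)$. Let $\sg$ collect the Gaussian variables of all the runs. Adding a path $Q$ to $X^0$ has the same effect as adding to $\sg$ the vector $\sq(Q)$ whose entries, for each run, are $\langle Q,e_0\rangle/r$ and $\langle Q,e_l\rangle/(\sigma_l\sqrt\Delta)$.

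For $l\ge1$, summation by parts writes $\langle Q,e_l\rangle$ as a combination of the increments of $Q$ along the run, with weights
\begin{equation}\label{wts}
-\frac{\sin(\pi li/m)}{\sqrt2\,m\sin(\pi l/(2m))},\qquad1\le i<m.
\end{equation}
These are at most $1/l$ in modulus, and orthogonal for different $l$. Suppose that $Q_t=\int_s^tf_u\dd u+\int_s^tg_u\dd w_u$ with $\|f_u\|_q\le\vartheta/\sqrt\Delta$ and $\|g_u\|_q\le\vartheta$, where $q\ge2$. Burkholder's inequality gives $\|\langle Q,e_0\rangle\|_q\le CR\vartheta\sqrt\Delta$ and $\|\langle Q,e_l\rangle\|_q\le C\vartheta\sqrt{mh}/l$. Hence
\begin{equation}\label{cm}
\|\sq(Q)\|_q^2\le CNR\vartheta^2\Bigl(\frac{R^2\Delta}{r^2}+\frac1N\sum_{1\le l<m}\frac{\log^2(l+1)}l\Bigr)\le CR^3\vartheta^2.
\end{equation}
The sum is empty for the default design.

Let $\sq=\sq(X-X^0)$ and $\sq'=\sq(Q')$, where
\[
Q'_t=b(x)(t-s)+\int_s^t\partial_xa(x)[X_u^0-x]\,\dd w_u.
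\]
By Taylor's formula, \eqref{cm} applies to $X-X^0$ with $\vartheta=\Pi(x)\sqrt{R\Delta}$, and to $X-X^0-Q'$ with $\vartheta=\Pi(x)R\Delta$. Thus
\[
\|\sq\|_q\le\Pi(x)\delta,\qquad\|\sq-\sq'\|_q\le\Pi(x)\delta^2.
\]

Now condition on everything except $\sg$. For bounded $f$, the map $z\mapsto\E f(\sg+z)$ has first and second derivatives of operator norm at most $2\sup|f|$, and its gradient at $0$ is $\E[f(\sg)\sg]$. This proves (a). The density of $\sg+z$ relative to $\sg$ has $L^2$-norm $e^{|z|^2/2}$. So $P(V\in B)\le P(|\sq|>1)+e^{1/2}P(V^0\in B)^{1/2}$, which proves (b).

In (c), the difference equals $\E[\Phi(V^0)\sg^T\sq']$ up to an error of the stated size. Change the signs of $w-w_s$, the noise, $\sg$ and all the $\mathsf s$. This preserves their joint law, sends $V^0$ to $-V^0$ and fixes $\sq'$. So the expectation is zero.

For (d), $V^0$ is a fixed function of the noise, the signs and $\sg+\sq(X^0-x)$. The last vector is centred Gaussian with covariance $I+B\otimes A(x)$, where $B\ge0$ does not depend on $x$. The block of $B$ for $l=0$ has trace at most $9N\Delta/r^2\le C$. By \eqref{wts}, the block for $l\ge1$ is diagonal with entries at most $\log^2(l+1)/(Nl)$. Since $B\ge0$, $\|B\|$ is at most the sum of the norms of these two blocks, so $\|B\|\le C$. Finally, the divergence between centred Gaussian laws with covariances $\Sigma,\Sigma'\ge I$ is at most $\frac12\mathrm{tr}\{(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\}\le\frac12\|\Sigma-\Sigma'\|^2$.
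\end{proof}

In the frozen model, call the \emph{error} of a run its value minus $X^0$ at the index preceding the run in its own order. By equivariance, time reversal and the sign change above, the errors of successive runs, or of two runs leaving one index in opposite directions, are i.i.d.\ and symmetric. The same is true of
\[
U_0=Z^-(i_j)-X^0_{i_jh},\qquad U_1=Z^+(i_j)-X^0_{i_jh},\qquad U_2=Z^+(i_j+p)-X^0_{i_jh+\Delta}.
\]
Moreover
\begin{equation}\label{DD}
D_1=\Delta^{-1/2}(U_1-U_0),\qquad D_2=\Delta^{-1/2}(U_2-U_0)+\mathsf n,
\end{equation}
where $\mathsf n\sim\mathrm N(0,A(x))$ is independent of $U_0$, $U_2$ and the noise jointly.

Call a design \emph{good} if it is the default one or satisfies $\nu(\varpi_\de)\ge0.8$. Fix a compact set $\cK_0$ with $\nu(\cK_0)\ge0.95$.

\begin{lemma}\label{L3}
W.o.p.\ the selected design is good and has $\Delta\le\min\{\Delta_n^\circ,C\sqrt h\}$. For every compact $\cK$ there are $c,C$ such that all good designs satisfy
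\begin{equation}\label{good}
P_x^0(|U_1|\le C\sqrt\Delta)\ge c\qquad(x\in\cK).
\end{equation}
\end{lemma}

\begin{proof}
By the Azuma--Hoeffding inequality, the acceptance frequency of a candidate differs from the average of the conditional probabilities by more than $0.01$ with probability at most $2\exp(-2\cdot10^{-4}\lfloor n/(6m)\rfloor)$. By \eqref{dict} and $n/m\ge\sqrt n$, w.o.p.\ this happens for no candidate. Lemma \ref{L2}(a) replaces the conditional probabilities by $\varpi_\de(X_{3jmh})$, with errors at most $h^{1/4}\Pi(X_{3jmh})$. By Lemma \ref{L2}(d) and Pinsker's inequality, all the $\varpi_\de$ lie in one class $\cP(C)$. So by Lemma \ref{L1}, w.o.p.\ every acceptance frequency is within $0.05$ of $\nu(\varpi_\de)$. This proves the first claim.

Let $u,u'$ be independent errors of runs, and $r'=12\sqrt d\,r$. For a good candidate there is $x_*\in\cK_0$ with $\varpi_\de(x_*)\ge3/4$. By symmetry,
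\[
P^0_{x_*}(|u|\le r')\ge P^0_{x_*}(|u-u'|\le r',\ |u+u'|\le r')\ge\tfrac12.
\]
Lemma \ref{L2}(d) and the inequality $P(B)\log(1/Q(B))\le\mathrm{KL}(P\|Q)+\log2$ now give $P_x^0(|u|\le Cr)\ge c$ on $\cK$. For the default design this follows from Chebyshev's inequality.

Write $u=\tilde u+r\sg_0$, where $\tilde u$ is independent of $\sg_0$. Then $P_x^0(|\tilde u|\le C'r)\ge c/2$ for some $C'$, so $u$ has a density of at least $c'r^{-d}$ on $[-r,r]^d$. By symmetry and Hoeffding's inequality, for $t\le\sqrt N$ the median of $N$ copies of $u$ lies in $[-tr/\sqrt N,tr/\sqrt N]^d$ with probability at least $1-2de^{-c''t^2}$. Fix $t$ so that this is at least $1/2$. If $N<t^2$, use instead that all $N$ copies lie in $[-r,r]^d$ with probability bounded below. Each coordinate of $U_1$ differs from that of this median by at most the oscillation of $X^0$ on the window, which is $O_P(\sqrt\Delta)$. Since $r/\sqrt N\asymp\sqrt\Delta$, \eqref{good} follows.
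\end{proof}

Put $\dot\psi(x,D)=\partial_\alpha\psi(x,\as,D)$ and
\[
\mathbb Y_\de(\alpha)=\int\E_x^0\psi(x,\alpha,D)\,\nu(\dd x),\quad\mathcal J_\de=-\partial_\alpha^2\mathbb Y_\de(\as),\quad\mathcal I_\de=\int\E_x^0[\dot\psi(x,D)^{\otimes2}]\,\nu(\dd x).
\]
By [A1] and [A2], the derivatives of $\psi$ in $(x,\alpha)$ used below are bounded by $\Pi(x)$, uniformly in $D$. They are even in $D$.

\begin{lemma}\label{L4}
\textup{(a)} In the frozen model, $\dot\psi(x,D)$ is centred. It is uncorrelated with the increment of $w$ over the cell and with the sum of the $\mu_i$ over the cell.

\textup{(b)} For good designs, $\mathbb Y_\de(\as)-\mathbb Y_\de(\alpha)\ge c|\alpha-\as|^2$ on $\Theta_1$, and $cI\le\mathcal I_\de,\mathcal J_\de\le CI$.
\end{lemma}

\begin{proof}
By \eqref{DD}, the characteristic function $\chi_x$ of $D_1$ takes values in $[0,1]$, and that of $D_2$ is $\chi_x(u)e^{-A(x)[u,u]/2}$. Fourier inversion gives
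\begin{equation}\label{four}
\E_x^0[\psi(x,\as,D)-\psi(x,\alpha,D)]=(2\pi)^{-d}\int\chi_x(u)\bigl(e^{-A(x,\alpha)[u,u]/2}-e^{-A(x)[u,u]/2}\bigr)^2\dd u.
\end{equation}

(a) By \eqref{four}, $\dot\psi$ is centred. The sign change shows that it is uncorrelated with the increment of $w$.

The windows are not adjacent to each other or to the start of the cell. So the sum of the $\mu_i$ is $G_0+G_1+G_2$ plus terms uncorrelated with $\dot\psi$, where $G_l$ is centred and collects the terms involving only the noise in window $l$. Write $\dot\psi=f_2(D_2)-f_1(D_1)$, and note that $f_1=f_2*\phi(\cdot;A(x))$. Now $G_1$ is independent of $D_2$, and $G_2$ is independent of $D_1$. Integrating out $\mathsf n$, the covariance equals
\[
\E_x^0\bigl[f_1(\Delta^{-1/2}(U_2-U_0))(G_0+G_2)\bigr]-\E_x^0\bigl[f_1(\Delta^{-1/2}(U_1-U_0))(G_0+G_1)\bigr].
\]
This is zero, since $(U_1,G_1)$ and $(U_2,G_2)$ have the same law and are independent of $(U_0,G_0)$.

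(b) By [A2] and [A3] there is a compact $\cK$ with $\int_\cK\|A(x,\alpha)-A(x)\|^2\nu(\dd x)\ge c|\alpha-\as|^2$. For $x\in\cK$, \eqref{good} gives
\[
\int\chi_x(u)\phi(u;I)\dd u=\E_x^0e^{-|D_1|^2/2}\ge2c_1
\]
for some $c_1>0$. A nonzero quadratic form vanishes only on a null set. By compactness there is therefore $\epsilon>0$ such that, for every symmetric $B$, the set $\{|u|\le1/\epsilon,\ |B[u,u]|\ge\epsilon\|B\|\}$ has standard Gaussian measure at least $1-c_1$. Take $B=A(x,\alpha)-A(x)$ and restrict \eqref{four} to this set. As $0\le\chi_x\le1$, \eqref{four} is at least $c\|B\|^2$. This proves the bound on $\mathbb Y_\de$, and hence $\mathcal J_\de\ge cI$.

Let $v$ be a unit vector, and let $\mathcal J(x)$ be the Hessian of \eqref{four} at $\as$. The vector $\mathsf n$ contains a summand with law $\mathrm N(0,\frac34A(x))$ that is independent of everything else in $D$. Perturb its covariance by $t\,\partial_\alpha A(x)[v]$. By Fourier inversion, the derivative of the mean of $v^T\dot\psi$ at $t=0$ is $\mathcal J(x)[v,v]$. The Fisher information for $t$ is at most $\Pi(x)$. So the Cram\'er--Rao inequality gives $\mathcal J(x)[v,v]\le\Pi(x)(\E_x^0[(v^T\dot\psi)^2])^{1/2}$. Integrating, $c\le\mathcal J_\de[v,v]\le C\mathcal I_\de[v,v]^{1/2}$. The upper bounds are clear.
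\end{proof}

Write $\chi_j=O_*(\tau)$ if $\E_{j-R}|\chi_j|^q\le\tau^q\Pi(X_{t_{j-R}})$ for every $q$, with $\Pi$ depending on $q$. With $x=X_{t_{j-R}}$, put $\omega_j'=1$ for the default design and
\[
\omega_j'=\omega_j\mathbf 1\bigl\{|\hat X_j-x|\le\sqrt d(1+\|a(x)\|)R\sqrt\Delta\bigr\}
\]
for a candidate. Let $\se_j=\omega_j'(\hat X_j-X_{t_j})$.

\begin{lemma}\label{L5}
For every $L$, $P_{j-R}(\omega_j'\ne\omega_j)\le\Pi(x)n^{-L}$. Also $\se_j=O_*(\delta)$ and $\E_{j-R}\se_j=O_*(\delta^2)$. Finally, $P_{j-R}(\omega_j'=0)\to0$ uniformly over good designs and $x$ in a compact set.
\end{lemma}

\begin{proof}
For the default design this is immediate, since the noise is centred and $1/p\le C\Delta$.

For a candidate, consider first the frozen model. The $R$ statistics equal $x$ plus independent copies of $U_1$, up to errors bounded by $O:=\sup_{t_{j-R}\le t\le t_j}|X_t^0-x|$. In each coordinate, take the interval between the order statistics of ranks $L_n^4+1\pm L_n^3$ of these copies. By symmetry and Hoeffding's inequality, it misses $0$ with probability at most $2e^{-2L_n^2/3}$. If it contains $0$ and $\omega_j=1$, that coordinate of $\hat X_j-x$ is at most $R\sqrt\Delta+O$ in modulus. Also $O\le\|a(x)\|R\sqrt\Delta$ outside an event of probability $Ce^{-cR}$. Lemma \ref{L2}(b) now gives the first claim.

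For good designs and $x$ in a compact set, \eqref{good} and symmetry show that these intervals lie in $[-C\sqrt\Delta,C\sqrt\Delta]$ with probability tending to one. Since $O=o_P(R\sqrt\Delta)$, Lemma \ref{L2}(a) gives the last claim.

The bound $\se_j=O_*(\delta)$ follows from the definition of $\omega_j'$. Up to $O_*(R\Delta)$, $\se_j$ equals
\[
\Phi(V):=\omega_j'\bigl(\hat X_j-x-a(x)(w_{t_j}-w_{t_{j-R}})\bigr).
\]
The variable $\Phi(V^0)$ is odd under the sign change, hence centred, and $\|\bar\Phi\|_2\le\Pi(x)\delta$. Lemma \ref{L2}(a) gives $\E_{j-R}\se_j=O_*(\delta^2)$.
\end{proof}

\subsection{Evaluation of the contrast functions}

Write $k=\hat k_n$. Suppose that $\chi_j$ is $\cH_{t_{j+1}}$-measurable, $\chi_j=O_*(\tau)$ and $\E_{j-R}\chi_j=O_*(\tau')$, where $\tau,\tau'$ may depend on the design. Then
\begin{equation}\label{sum}
(R\tau+\sqrt k\,\tau')^{-1}\,k^{-1/2}\sum_{j\in\mathcal C}\chi_j\quad\text{is bounded in every }L^q.
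\end{equation}
Indeed, condition on $\cH_{\lfloor n/2\rfloor h}$, which fixes the design. Along each residue class of $j$ modulo $R+1$, the variables $\chi_j-\E_{j-R}\chi_j$ are martingale differences. Burkholder's and Jensen's inequalities bound the conditional $q$-th moment in \eqref{sum} by the conditional mean of a grid average of $\Pi$. Lemma \ref{L1} finishes the argument.

\begin{lemma}\label{L6}
\textup{(a)} Suppose that $\Phi(\cdot,D)\in\cP(C)$ for all $D$. For every $\epsilon>0$, w.o.p.
\[
\Bigl|\frac1k\sum_{j\in\mathcal C}\omega_j\Phi(\hat X_j,D_j)-\int\E_x^0\Phi(x,D)\,\nu(\dd x)\Bigr|\le\epsilon.
\]
The same holds for the default design on the reduced data.

\textup{(b)} Let $\tilde\psi_j=\omega_j'\{\dot\psi(X_{t_j},D_j)-\E_j\dot\psi(X_{t_j},D_j)\}$. Under \eqref{bal}, w.o.p.
\[
\sqrt k\,\partial_\alpha\HH_{1,n}(\as)=k^{-1/2}\sum_{j\in\mathcal C}\tilde\psi_j+\mathsf r_n,
\]
where the first term is bounded in every $L^q$ and $\mathsf r_n\to0$ in every $L^q$.
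\end{lemma}

\begin{proof}
By Lemmas \ref{L1} and \ref{L5}, w.o.p.\ $\omega_j=\omega_j'$ for all $j\in\mathcal C$.

(a) Replacing $\hat X_j$ by $X_{t_j}$ costs $O_*(\delta)$ in each term. By \eqref{sum} and Lemmas \ref{L1}, \ref{L3} and \ref{L5}, w.o.p.\ the average of $1-\omega_j'$ is smaller than any given positive number. So the Cauchy--Schwarz inequality removes the weights. Next, \eqref{sum} and Lemma \ref{L2}(a) replace $\Phi(X_{t_j},D_j)$ by $\E_x^0\Phi(x,D)$ at $x=X_{t_j}$. By Lemma \ref{L2}(d) this function of $x$ lies in a fixed class $\cP(C')$, and Lemma \ref{L1} applies.

(b) By Lemmas \ref{L2}(c) and \ref{L4}(a), $\E_j\dot\psi(X_{t_j},D_j)=O_*(\delta^2)$. Taylor's formula therefore gives
\[
\chi_j:=\omega_j'\dot\psi(\hat X_j,D_j)-\tilde\psi_j=\partial_x\dot\psi(X_{t_j},D_j)[\se_j]+O_*(\delta^2)=O_*(\delta).
\]
Let $g(x)=\E_x^0[(\partial_x\dot\psi)(x,D)]$. By Lemma \ref{L2}(a) and (d),
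\[
\E_j\chi_j=g(X_{t_j})[\se_j]+O_*(\delta^2)=g(X_{t_{j-R}})[\se_j]+O_*(\delta^2).
\]
So $\E_{j-R}\chi_j=O_*(\delta^2)$ by Lemma \ref{L5}. On the event of Lemma \ref{L3},
\[
k\delta^4\le T_nR^8\Delta\le CT_n\min\{\ell_n\Delta_n^\circ,\sqrt h\}\to0.
\]
Here we used that $R^8\le\ell_n$ for candidates, and that on this event the default design, with $R=1$, is selected only if $\Delta_n^\circ=\infty$. Since also $R\delta\to0$, \eqref{sum} proves the claim on $\mathsf r_n$. The $\tilde\psi_j$ are martingale differences, so the proof of \eqref{sum} bounds the first term without the factor $R$.
\end{proof}

\begin{lemma}\label{L7}
Let $f$ be matrix-valued, with $f$ and its first two derivatives bounded by $\Pi$. Let $T=k'\Delta_0\in[1,T_n]$ and $\mathsf y_j=\bar Y_{j+1}-\bar Y_j-\Delta_0b(\bar Y_{j-1})$. For every $q$,
\[
\Bigl\|\sum_{j=1}^{k'-2}f(\bar Y_{j-1})\mathsf y_j-\int_0^T(fa)(X_t)\dd w_t\Bigr\|_q\le C\bigl(\sqrt{T\Delta_0}+T\Delta_0\bigr).
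\]
\end{lemma}

\begin{proof}
We have $\bar Y_{j+1}-\bar Y_j=\int\lambda_j(t)\dd X_t+\bar\xi_{j+1}-\bar\xi_j$. The weight $\lambda_j\ge0$ is supported in $[j\Delta_0,(j+2)\Delta_0]$ and has integral $\Delta_0$, and $\sum_j\lambda_j=1$ except within $2\Delta_0$ of the ends of $[0,T]$. On this support, $\bar Y_{j-1}-X_t=O(\sqrt{\Delta_0})$ in every $L^q$. So the Wiener part of the sum differs from the stochastic integral by $O(\sqrt{T\Delta_0})$.

Up to boundary terms of order $\sqrt{\Delta_0}$, the noise part is the martingale $\sum_j(f(\bar Y_{j-2})-f(\bar Y_{j-1}))\bar\xi_j$. Its terms are $O(\Delta_0)$, so it is $O(\sqrt{T\Delta_0})$.

The remaining terms are $f(\bar Y_{j-1})\int\lambda_j(t)(b(X_t)-b(\bar Y_{j-1}))\dd t=O(\Delta_0^{3/2})$. Taylor's formula at $X_{(j-1)\Delta_0}$ shows that their conditional means given $\cH_{(j-1)\Delta_0}$ are $O(\Delta_0^2)$. By Burkholder's inequality along residue classes modulo $3$, their sum is $O(\sqrt T\Delta_0+T\Delta_0)$.
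\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{L3} gives the bound on $\hat k_n$. Since $\Delta_n^\circ\ge h$, \eqref{bal} implies $nh^2\to0$, that is, $\sqrt{T_n}\Delta_0\to0$.

\emph{Uniform convergence.} Fix $\epsilon>0$. Apply Lemma \ref{L6}(a) on a finite net in $\Theta_1$, and also to the bound $\Pi$ on the derivatives. W.o.p., $\HH_{1,n}$ and its first two derivatives are uniformly within $\epsilon$ of those of $\mathbb Y_\de$, and its third derivative is bounded. Next,
\[
\HH_{2,n}(\beta|\alpha)-\HH_{2,n}(\bs|\alpha)=\frac1{k_0\Delta_0}\sum_jA^{-1}[\tilde b,\mathsf y_j]-\frac1{2k_0}\sum_jA^{-1}[\tilde b^{\otimes2}],
\]
where $\tilde b=b(\cdot,\beta)-b$ and $A=A(\cdot,\alpha)$ are evaluated at $\bar Y_{j-1}$. Use Lemma \ref{L7} and Sobolev's inequality in $\theta$ for the first sum, and Lemma \ref{L1} for the second. We obtain the same statements, uniformly in $\alpha$, with the limit $-\frac12\nu(A(\cdot,\alpha)^{-1}[\tilde b^{\otimes2}])$. By [A3] and restriction to a large compact set, this limit is at most $-c|\beta-\bs|^2$. All this holds on the reduced data too.

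\emph{Initial estimators and Newton steps.} By these facts and Lemma \ref{L4}(b), for every $\epsilon>0$ each quasi-posterior has w.o.p.\ mass at most $C_\epsilon e^{-c\epsilon^2\underline T_n}$ outside the $\epsilon$-ball around the true value. So $\tilde\alpha_n$ and $\tilde\beta_n$ lie w.o.p.\ in any fixed neighbourhood of the true values.

We use the Newton--Kantorovich theorem in the following form. Suppose that $-\partial^2\HH(\vartheta^\star)\ge cI$ and $|\partial^3\HH|\le C$. If $|\partial\HH(\vartheta^\star)|$ and $|\vartheta_0-\vartheta^\star|$ are small enough, then the $J$-th Newton iterate satisfies
\begin{equation}\label{newt}
\vartheta_J-\vartheta^\star=-\partial^2\HH(\vartheta^\star)^{-1}\partial\HH(\vartheta^\star)+O\bigl(|\partial\HH(\vartheta^\star)|^2+2^{-2^J}\bigr).
\end{equation}
In our case $2^{-2^J}\le1/n$. The estimators are bounded, so events of probability $O(n^{-L})$ for all $L$ do not affect moments. By \eqref{newt} and Lemma \ref{L6}, $\sqrt k(\hat\alpha_n-\as)$ is bounded in every $L^q$, and
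\begin{equation}\label{linA}
\sqrt k(\hat\alpha_n-\as)=\mathcal J_\de^{-1}k^{-1/2}\sum_{j\in\mathcal C}\tilde\psi_j+o_P(1).
\end{equation}
Put $\Sigma_n=\mathcal J_\de^{-1}\mathcal I_\de\mathcal J_\de^{-1}$ if the selected design $\de$ is good, and $\Sigma_n=I$ otherwise. Lemmas \ref{L4}(b) and \ref{L6}(a) give the claims on $\Sigma_n$ and $\hat\Sigma_n$.

Define the martingale
\[
\mathcal M_i=(\mathcal M_i^{(1)},\mathcal M_i^{(2)})=\Bigl(n^{-1/2}\sum_{i'=1}^i\mu_{i'},\ T_n^{-1/2}\int_0^{ih}\bigl((\partial_\beta b)^TA^{-1}a\bigr)(X_t)\dd w_t\Bigr).
\]
By Lemma \ref{L7} and Sobolev's inequality, $\sqrt{T_n}\sup_\alpha|\partial_\alpha\partial_\beta\HH_{2,n}(\bs|\alpha)|$ is bounded in every $L^q$. Using Lemma \ref{L7} again, $\sqrt{T_n}\partial_\beta\HH_{2,n}(\bs|\hat\alpha_n)-\mathcal M_n^{(2)}\to0$ in every $L^q$. By \eqref{newt}, $\sqrt{T_n}(\hat\beta_n-\bs)$ is bounded in every $L^q$ and equals $\Gamma^{-1}\mathcal M_n^{(2)}+o_P(1)$. Expanding the squares gives $\sqrt n\vech(\hat\Lambda_n-\Lambda)=\mathcal M_n^{(1)}+O(\sqrt nh+\sqrt h+n^{-1/2})$ in every $L^q$.

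\emph{Joint limit.} Group the increments of $\mathcal M$ over each cell $j\in\mathcal C$. When $\de$ is good, adjoin to this group the increment $k^{-1/2}\Sigma_n^{-1/2}\mathcal J_\de^{-1}\tilde\psi_j$. The design is determined by the first half of the data, so this is a martingale difference array. The sum of its fourth moments tends to zero.

The conditional covariance of $\mathcal M$ tends to $\mathrm{diag}\{W,\Gamma\}$ by the laws of large numbers, and the grouping changes it by $o_P(1)$. That of the adjoined part tends to $I$ by Lemma \ref{L6}(a). For the cross terms, freeze the integrand of $\mathcal M^{(2)}$ at $t_j$ and apply Lemmas \ref{L2}(a) and \ref{L4}(a). Each cell contributes $k^{-1}O_*(\delta)$, so these terms vanish in the limit.

The martingale central limit theorem and \eqref{linA} give $\mathsf U_n\to\mathsf U$ in law. Since $\mathsf U_n$ is bounded in every $L^q$, the moments converge.
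\end{proof}

\subsection{Attainment of the rate}

\begin{lemma}\label{L8}
Given $\kappa,C_0,C_1$, there are $\epsilon_1,C_2>0$ with the following property for all small $\rho$. Let $F\in\cN_\kappa(C_0)$, and let $g$ be a bounded density on $\{|y|\le C_1\}$ with $H^2(F,g)\le C_1\rho^\kappa$. Let $m=\lceil\epsilon_1\rho^{-\kappa}\rceil$, and let $(v_i)$ be independent of $(\xi_i)$ with $\E|v_i|^2\le\rho^2$. Then
\[
P\bigl(|S_{g,\rho}(v_1+\xi_1,\dots,v_m+\xi_m)|>C_2\rho\bigr)\le0.01.
\]
\end{lemma}

\begin{proof}
Conditioning on $v$ shows that the law of $(v_i+\xi_i)_i$ is within $C(m\rho^\kappa)^{1/2}\le C'\sqrt{\epsilon_1}$ of both $F^{\otimes m}$ and $g^{\otimes m}$ in total variation. So we work under $g^{\otimes m}$.

Let $L_t=\prod_ig(y_i-t)$, and let $\bar L_z$ be the average of $L_t$ over $t\in z+[-\rho,\rho]^d$. Then
\[
P(\bar L_0<L_0/2)\le2\int|\bar L_0-L_0|\dd y\le C\sqrt{\epsilon_1}.
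\]
Fix $\epsilon_1$ so that the two errors sum to at most $0.005$.

Any $\bar L_z$ is bounded by a sum of $2^d$ terms $\bar L_{2\rho i}$ with $i\in\Z^d$ and $|2\rho i-z|_\infty\le2\rho$. So if $\bar L_0\ge L_0/2$ and $|S_{g,\rho}|_\infty>2(I+1)\rho$, then $\bar L_{2\rho i}\ge2^{-d-1}L_0$ for some $|i|_\infty\ge I$. For a given $i$ this has probability at most $C\int(\bar L_{2\rho i}L_0)^{1/2}\dd y$, which is zero unless $|i|\le C/\rho$.

Under the density $\bar L_{2\rho i}$, the conditional law of each $y_l$ given its predecessors is a mixture of the $g(\cdot-t)$ with $|t-2\rho i|_\infty\le\rho$. By convexity it is within Hellinger distance $C\rho^{\kappa/2}$ of $F_{2\rho i}$. For large $I$ its squared distance from $g$ is therefore at least $c(\rho|i|)^\kappa$. Integrating out $y_m,\dots,y_1$ in turn gives
\[
\int(\bar L_{2\rho i}L_0)^{1/2}\dd y\le\exp(-c\,\epsilon_1|i|^\kappa).
\]
Choose $I$ so large that the resulting probabilities sum to at most $0.005$ over $|i|_\infty\ge I$.
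\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1} and Remark \ref{unif}, it suffices to show that $\Delta_n^\circ\le CT_n/K_n$ in (a), and $\Delta_n^\circ\le CT_n/K_n^\circ$ in (b), uniformly in $F$.

(a) Let $f$ be the density of $F$. Let $\varphi_z$ be the average of $\sqrt f$ over $\rho(z+[0,1)^d)$, and $\varphi$ the corresponding step function. Jensen's inequality and $H^2(F,F_u)\le C_0|u|^\kappa$ give
\[
\int(\sqrt f-\varphi)^2\le C\rho^\kappa,\qquad\rho^d\sum_z(\varphi_{z+(1,0,\dots,0)}-\varphi_z)^2\le C\rho^\kappa.
\]
Put $\sk_z=\lfloor\rho^{-\kappa/2}\varphi_z\rfloor$. It vanishes for $|z|>C/\rho$, and the Cauchy--Schwarz inequality gives $\sum_z|\sk_{z+(1,0,\dots,0)}-\sk_z|\le C\rho^{-d}$. After normalisation we obtain, for small $\rho$, a density on $\{|y|\le C_1\}$ with
\begin{equation}\label{net}
g\in\mathcal G_d(\rho,\lceil C_1\rho^{-d}\rceil),\qquad H^2(F,g)\le C_1\rho^\kappa.
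\end{equation}

Let $\rho_n=\max\{h^{1/(2+\kappa)},n^{-1/(d+\kappa)}\}$. Choose powers of two $\rho\in[C_3\rho_n,2C_3\rho_n)$ and $r\in[C_2\rho,2C_2\rho)$, and take $m$ as in Lemma \ref{L8}. If $C_3$ is large, then
\[
M\ge cn\rho^\kappa\ge cC_3^{d+\kappa}\rho^{-d}\ge\lceil C_1\rho^{-d}\rceil,
\]
so $S_{g,\rho}\in\mathcal D_m$. Also $mh\le CC_3^{-2}\rho^2\le r^2$. Thus $\de=(m,r,S_{g,\rho})$ is a design with
\[
\Delta\le CC_3^{-1}\rho^2,\qquad\Delta\asymp\sqrt h\,\rho_n^{1-\kappa/2}=T_n/K_n.
\]
Since $\kappa<2$, it is a candidate for large $n$.

In the frozen model at $x\in\cK_0$, the error of a run is $\tilde u+r\sg_0$, where $|\tilde u|$ has the law of $|S_{g,\rho}(v+\xi)|$. Here $v_i$ is an increment of $X^0$ plus $\zeta_i-r\sg_0$. As $\sum\sigma_l^2<\infty$, we have $\E|v_i|^2\le C\Delta\le\rho^2$ for large $C_3$. Lemma \ref{L8} gives $P_x^0(|\tilde u|>r)\le0.01$. For independent copies, $P(|\sg_0-\sg_0'|>10\sqrt d)\le0.02$. Hence $\varpi_\de\ge0.96$ on $\cK_0$, and $\nu(\varpi_\de)\ge0.9$. This proves (a).

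(b) The term $n^{-1/(d+\kappa)}$ in $\rho_n$ served only to put $S_{g,\rho}$ in the dictionary. If $F$ is known, take $\rho_n=h^{1/(2+\kappa)}$ and use the maps $S_{g,\rho}$ given by \eqref{net} as the dictionary.

Now let $\xi_0=G\varepsilon$, and again take $\rho_n=h^{1/(2+\kappa)}$. Each component of $\varepsilon$ is bounded and satisfies the upper Hellinger bound of order $\kappa$. So \eqref{net} with $d=1$ gives approximations $g_l$. They lie in $\mathcal G_1(\rho,M)$, because $n\rho^{1+\kappa}\to\infty$. With $B=G^{-1}$, the density $|\det B|\prod_lg_l((By)^{(l)})$ is within squared Hellinger distance $C\rho^\kappa$ of $F$.

Round the entries of $B$ to $n^{-3}\Z$. The product of the $g_l$ is a mixture of uniform laws on cubes of side $\rho$ in a bounded set. So rounding changes the density by $O(n^{-3}/\rho)=o(\rho^\kappa)$ in $L^1$. The rest of the proof is unchanged.
\end{proof}

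\subsection{Lower bounds}

Fix a unit vector $v$ and put $\alpha'=\as+\epsilon v$. Suppose that the laws of the data under $\as$ and $\alpha'$ are within $C\epsilon\sqrt K$ in total variation. Take $\epsilon=2c/\sqrt K$ with $2cC\le1/3$. Then the two probabilities of an estimation error of at least $c/\sqrt K$ sum to at least $2/3$. We prove such a bound with $K=K_n^\circ$ for fixed $F$, and with $K=K_n'$ after averaging over a prior on $F$.

\begin{proof}[Proof of Theorem \ref{T3}\textup{(a)}]
Work at a parameter on the segment $[\as,\alpha']$, and let $\partial_v$ be the derivative in $\alpha$ along $v$.

\emph{Scores of the transitions.} For $X_0=x$ and $t\le1$, put $J_s=\partial_xX_s$, $G=J_t^{-1}\partial_vX_t$ and $M_s=(a^TA^{-1})(X_s)J_s$. The Malliavin derivative is $\mathrm D_sX_t=J_tJ_s^{-1}a(X_s)$, so $\int_0^t\mathrm D_sX_tM_sG\,\dd s=t\,\partial_vX_t$. As in \cite{Go}, the duality formula gives $\partial_v\E f(X_t)=\E[f(X_t)\mathsf w]$ for $f\in C_b^1$, where
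\[
\mathsf w=\frac1t\Bigl(G^T\int_0^tM_s^T\dd w_s-\int_0^t\mathrm{tr}(M_s\mathrm D_sG)\dd s\Bigr).
\]
The linear equations for $J$, $J^{-1}$, $\partial_vX$ and their Malliavin derivatives give $\|G\|_q\le\Pi(x)\sqrt t$ and $\|M_s\|_q+\|\mathrm D_sG\|_q\le\Pi(x)$. Hence $s_t(x,X_t):=\E[\mathsf w|X_t]$ has $L^q$-norm at most $\Pi(x)$, and it is centred.

Choose $L$ with $2^L\asymp h^{-\kappa/(2+\kappa)}$. By adding observations we may assume that $2^L$ divides $n$. For $0\le l\le L$ put
\[
\mathsf S_l=\sum_{0\le i<n/2^l}s_{2^lh}\bigl(X_{i2^lh},X_{(i+1)2^lh}\bigr).
\]
The Markov property and the product rule give $\partial_v\E f(Y)=\E[f(Y)\mathsf S_0]$ for smooth compactly supported $f$. So it suffices to prove that $\|\E[\mathsf S_0|Y]\|_2\le C\sqrt{K_n^\circ}$.

\emph{Decomposition over scales.} As $\mathsf S_L$ is a sum of martingale differences, $\|\mathsf S_L\|_2^2\le Cn2^{-L}\le CK_n^\circ$. Write $\mathsf S_{l-1}-\mathsf S_l=\sum_iB_i$, with one term for each interval $(i2^lh,(i+1)2^lh]$. Let $\mathcal E$ be generated by the values of $X$ at the endpoints of these intervals. Each $B_i$ is centred given $\mathcal E$, because both $s_t(x,X_t)+s_t(X_t,X_{2t})$ and $s_{2t}(x,X_{2t})$ represent $\partial_v\E f(X_{2t})$. Given $\mathcal E$, the paths and observations in different intervals are independent. Therefore
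\[
\|\E[\mathsf S_{l-1}-\mathsf S_l|Y]\|_2^2\le\sum_i\|\E[B_i|Y^{(i)},\mathcal E]\|_2^2,
\]
where $Y^{(i)}$ consists of the $2^l$ observations in interval $i$.

Fix $i$ and condition on $\mathcal E$. Let $q_X$ be the density of $Y^{(i)}$ given $X$, and $\bar q=\E q_X$. Then
\[
(\E[B_iq_X])^2=\bigl(\E[B_i(\sqrt{q_X}-\sqrt{\bar q})(\sqrt{q_X}+\sqrt{\bar q})]\bigr)^2\le4\bar q\,\E[B_i^2(\sqrt{q_X}-\sqrt{\bar q})^2].
\]
Divide by $\bar q$ and integrate. Let $X'$ be a conditionally independent copy of $X$. Removing the conditioning, and using the convexity and subadditivity of $H^2$, we get
\[
\|\E[B_i|Y^{(i)},\mathcal E]\|_2^2\le4C_0\,\E\Bigl[B_i^2\sum_{i2^l<j\le(i+1)2^l}|X_{jh}-X_{jh}'|^\kappa\Bigr]\le C2^l(2^lh)^{\kappa/2}.
\]
Altogether,
\[
\|\E[\mathsf S_0|Y]\|_2\le C\sqrt{K_n^\circ}+C\sqrt n\sum_{l=1}^L(2^lh)^{\kappa/4}\le C\sqrt{K_n^\circ}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}\textup{(b)}]
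\emph{Step 1: a prior on the noise law.} Let $f_0$ be an even density with $\sqrt{f_0}\in C_c^\infty$ and $f_0>0$ on $[-2,2]^d$. Let $\varphi\in C_c^\infty((\frac14,\frac34)^d)$ be nonzero with integral zero. For an integer $\lambda\ge2$ and independent uniform signs $\varsigma=(\varsigma_{l,z})$, put
\[
f_\varsigma=f_0+c_1\sum_{l\ge1}\lambda^{-l\kappa/2}g_l,\qquad g_l(y)=\sum_{z\in\{0,\dots,\lambda^l-1\}^d}\varsigma_{l,z}\{\varphi(\lambda^ly-z)+\varphi(-\lambda^ly-z)\}.
\]
Choose $c_1$, independently of $\lambda$, so that $f_0/2\le f_\varsigma\le2f_0$. Then $f_\varsigma$ is an even density and $\sqrt{f_\varsigma}$ is $\kappa/2$-H\"older, uniformly in $\varsigma$. This gives the upper bound in the definition of $\cN_\kappa(C_0)$.

For the lower bound put $\Omega(u)=\|f_\varsigma-f_\varsigma(\cdot-u)\|_{L^2}$, so that $\Omega(u)\le CH(F,F_u)$. We have $\|g_l-g_l(\cdot-u)\|_{L^2}\le C\min\{1,\lambda^l|u|\}$, and this norm is at least $c$ when $\frac1{16}\le\lambda^l|u|\le\frac18$. These constants do not depend on $\lambda$. For such $u$ and a large fixed $\lambda$,
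\[
\Omega(u)\ge c_1\lambda^{-l\kappa/2}\Bigl(c-C\sum_{j\ge1}\bigl(\lambda^{-j\kappa/2}+\lambda^{-j(1-\kappa/2)}\bigr)\Bigr)-C\lambda^{-l}\ge c'|u|^{\kappa/2}.
\]
Every other $u\neq0$ has a bounded integer multiple $ju$ that either lies in such a range or is longer than the diameter of the support. Since $\Omega(ju)\le j\Omega(u)$, every $f_\varsigma$ lies in $\cN_\kappa(C_0)$ when $C_0$ is large.

Part (a) now covers the case $K_n=K_n^\circ$, which includes $d\le2$. So let $d\ge3$.

\emph{Step 2: shifts of the mixture.} Let $\bar p_n(y)=\E\prod_{i=1}^nf_\varsigma(y_i)$ and $\bar\iota_n=n^{(2-\kappa)/(d+\kappa)}$. We claim that
\begin{equation}\label{mix}
H^2\bigl(\bar p_{n+1},\bar p_{n+1}(\cdot-u)\bigr)\le C\bar\iota_n\sum_i|u_i|^2\qquad(u\in(\R^d)^{n+1}).
\end{equation}
It suffices to prove this with the series for $f_\varsigma$ truncated, uniformly in the truncation. Then all square roots of densities are smooth. Put $\st_i=\partial_{y_i}\log\bar p_n$ and $\iota_n=\E|\st_1|^2$.

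Given $y_2,\dots,y_n$, the density of $y_1$ is $f_{\hat\varsigma}$, where $\hat\varsigma=\E[\varsigma|y_2,\dots,y_n]$. So $\iota_n=\E\int|\partial f_{\hat\varsigma}|^2/f_{\hat\varsigma}$. Given all signs except $\varsigma_{l,z}$, let $p_\pm$ be the two possible densities of $(y_2,\dots,y_n)$. By Jensen's inequality,
\[
\E\hat\varsigma_{l,z}^2\le\E\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\E H^2(p_+,p_-)\le Cn\lambda^{-l(d+\kappa)}.
\]
The bumps of one level have disjoint supports, and $f_{\hat\varsigma}\ge f_0/2$. Since $\kappa<2<d+2\kappa$, Minkowski's inequality gives
\[
\sqrt{\iota_n}\le C+C\sum_{l\ge1}\lambda^{l(1-\kappa/2)}\min\{1,n\lambda^{-l(d+\kappa)}\}^{1/2}\le C\sqrt{\bar\iota_n}.
\]

It remains to control $\mathsf B=\E[\st_1\st_2^T]$, which is symmetric by exchangeability. Let $\mathsf P_j$ be the conditional expectation given all coordinates except $y_j$. Then $\mathsf P_j\st_j=0$. Also $\mathsf P_2\st_1$ is the score of the marginal density $\bar p_{n-1}$, so that
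\[
\E|\st_1-\mathsf P_2\st_1|^2=\iota_n-\iota_{n-1}\ge0.
\]
Expanding the product shows that
\[
\mathsf B=\E[(\st_1-\mathsf P_2\st_1)(\st_2-\mathsf P_1\st_2)^T]-\E[\mathsf P_2\st_1(\mathsf P_1\st_2)^T].
\]
The last expectation is positive semi-definite, because its two factors are i.i.d.\ given $\varsigma,y_3,\dots,y_n$. Hence $\mathsf B\le(\iota_n-\iota_{n-1})I$, and
\[
\E\Bigl(\sum_iu_i^T\st_i\Bigr)^2=\sum_i(\E\st_1^{\otimes2}-\mathsf B)[u_i^{\otimes2}]+\mathsf B\Bigl[\Bigl(\sum_iu_i\Bigr)^{\otimes2}\Bigr]\le\{2\iota_n+n(\iota_n-\iota_{n-1})\}\sum_i|u_i|^2.
\]
The squared Hellinger distance between $\bar p_n$ and its shift by $u$ is at most a quarter of the left side.

Since $\iota_n$ increases with $n$, some $n'\in\{n+1,\dots,2n\}$ satisfies $\iota_{n'}-\iota_{n'-1}\le\iota_{2n}/n$. Apply the last bound to $\bar p_{n'}$, with $u$ extended by zeros, and pass to marginals. This proves \eqref{mix}.

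\emph{Step 3: coupling.} Let $X$ have the parameter $\as$. Put $\tau=(h/\bar\iota_n)^{1/2}$ and solve
\[
\dd\tilde X_t=\{b(\tilde X_t)+\tau^{-1}(X_t-\tilde X_t)\}\dd t+a(\tilde X_t,\alpha')\dd w_t,\qquad\tilde X_0=x_0.
\]
For $Q=\tilde X-X$ and $q\ge2$, It\^o's formula gives
\[
\frac{\dd}{\dd t}\E|Q_t|^q\le-\Bigl(\frac q\tau-C\Bigr)\E|Q_t|^q+C\epsilon^2\E[|Q_t|^{q-2}\Pi(X_t)].
\]
By Young's inequality, $\sup_t\|Q_t\|_q\le C\epsilon\sqrt\tau$ for large $n$.

The process $\tilde X$ solves the equation with parameter $\alpha'$ driven by $w+\int_0^\cdot\mathsf u_t\dd t$, where $\mathsf u_t=-\tau^{-1}(a^TA^{-1})(\tilde X_t,\alpha')Q_t$. We use the standard consequence of Girsanov's theorem that, for adapted $\mathsf u$, the law of $w+\int_0^\cdot\mathsf u_t\dd t$ on $[0,T_n]$ has divergence at most $\frac12\E\int_0^{T_n}|\mathsf u_t|^2\dd t$ from Wiener measure. Apply it given $x_0$. The bound is $C\epsilon^2T_n/\tau$. By Pinsker's inequality, the law of $\tilde X$ is within $C\epsilon\sqrt{T_n/\tau}$ in total variation of that of the diffusion with parameter $\alpha'$.

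Now add independent noise with joint density $\bar p_{n+1}$, and apply \eqref{mix} given $(X,\tilde X)$. The laws of the data under $\as$ and $\alpha'$, averaged over the prior, are within
\[
C\epsilon\bigl(\sqrt{T_n/\tau}+\sqrt{n\tau\bar\iota_n}\bigr)=2C\epsilon\sqrt{K_n'}
\]
in total variation. A supremum over $F$ dominates the prior average, so (b) follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones, Robust and efficient estimation by minimising a density power divergence, \emph{Biometrika} 85 (1998).
\bibitem{BGJ} M. Bibinger, A. Gr\"uber and M. Jirak, Asset-specific limit order microstructure noise: parameter estimation and empirical evidence, arXiv:2608.05838.
\bibitem{BHR} M. Bibinger, N. Hautsch and A. Ristig, Jump detection in high-frequency order prices, arXiv:2403.00819.
\bibitem{BJR} M. Bibinger, M. Jirak and M. Rei\ss, Volatility estimation under one-sided errors with applications to limit order books, \emph{Ann. Appl. Probab.} 26 (2016); arXiv:1408.3768.
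\bibitem{F14} B. Favetto, Parameter estimation by contrast minimization for noisy observations of a diffusion process, \emph{Statistics} 48 (2014).
\bibitem{F16} B. Favetto, Estimating functions for noisy observations of ergodic diffusions, \emph{Stat. Inference Stoch. Process.} 19 (2016).
\bibitem{GJ} A. Gloter and J. Jacod, Diffusions with measurement errors I, II, \emph{ESAIM Probab. Stat.} 5 (2001).
\bibitem{Go} E. Gobet, LAN property for ergodic diffusions with discrete observations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002).
\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing, \emph{Ann. of Math.} 164 (2006).
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{KNU} Y. Kaino, S. H. Nakakita and M. Uchida, Hybrid estimation for ergodic diffusion processes based on noisy discrete observations, arXiv:1812.07497.
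\bibitem{KU} K. Kamatani and M. Uchida, Hybrid multi-step estimators for stochastic differential equations based on sampled data, \emph{Stat. Inference Stoch. Process.} 18 (2015).
\bibitem{LC} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986, Chapter 16.
\bibitem{NU1} S. H. Nakakita and M. Uchida, Inference for ergodic diffusions plus noise, arXiv:1805.11414.
\bibitem{NU2} S. H. Nakakita and M. Uchida, Quasi-likelihood analysis of an ergodic diffusion plus noise, arXiv:1806.09401.
\bibitem{Og} T. Ogihara, Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise, \emph{Bernoulli} 24 (2018); arXiv:1412.8173.
\bibitem{Zh} B. Zhou, High-frequency data and volatility in foreign-exchange rates, \emph{J. Bus. Econom. Statist.} 14 (1996).
\end{thebibliography}

\end{document}
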